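# Fault-tolerant *k*-center problems with minimum coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-center problems in which each client needs $p$ nearby centers and each center needs $q$ nearby clients. For $p=1$ these are the three problems of Lim, Rodrigues, Wang and Xu. When centers have both weights and costs, their approximation factors grow linearly with the ratio $\beta$ of the largest weight to the smallest. We ask whether such guarantees survive fault tolerance, and whether $\beta$ has to appear in them.

Each problem can be posed with or without weights and with or without costs. Eleven of these twelve cases admit a factor of at most 9 for all $p$ and $q$. The exception is the case with weights and costs in which a vertex that becomes a center ceases to be a client. For it we obtain the factor $3\beta+1$. Unless $\mathcal P=\mathcal{NP}$, no factor below $\lfloor\beta^{1/3}\rfloor$ is possible, for every fixed $\beta\ge 8$, every fixed $q$ and every sufficiently large fixed $p$. If $p$ and the weights are unrestricted, even a factor exponential in the number of vertices is impossible under the same assumption.

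*Keywords:* Approximation algorithm; $k$-center problem; Minimum coverage; Fault tolerance; Hardness of approximation

## 1. Introduction

In the $k$-center problem, at most $k$ points of a finite metric space $(V,d)$ are chosen as centers so that the longest trip to a nearest center is as short as possible. The best approximation factor is 2 unless $\mathcal P=\mathcal{NP}$. With opening costs and a budget, it is 3 [8,12].

Two lines of work strengthen the covering requirement. The first protects clients. In the $p$-neighbor problem of Krumke [14], every non-center needs $p$ nearby centers. Chaudhuri, Garg and Ravi [7] and Khuller, Pless and Sussmann [13] achieve the factor 2, and [13] also treats suppliers, weights and costs. Later work adds outliers [5]. The second line protects centers. Lim, Rodrigues, Wang and Xu [15] require every center to have $q$ nearby clients, which different centers may share. Lower bounds under which each client counts for only one center are studied in [1,9].

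Lim et al. motivate their requirement as the counterpart of fault tolerance, but we know of no work that imposes the two together. A planner may well want both: each neighborhood should have a backup hospital, and each hospital should have enough neighborhoods. We ask what this costs in approximability. In particular, we ask whether the dependence on the weights in [15] can be a feature of the problem rather than of the algorithm.

We use the model of [15]. Each vertex $f$ has a weight $w(f)>0$ and a cost $c(f)\ge0$, and a set $U$ of centers must satisfy $c(U)\le k$. The weighted distance from a client $v$ to a center $f$ is $w(v,f)=d(v,f)\,w(f)$. The weight thus belongs to the center and can be read as its inverse speed. Let $\beta=\max w/\min w$. A problem *without weights* has $w\equiv1$, and one *without costs* has $c\equiv1$.

Let $p\ge1$ and $q\ge0$ be integers. Write $w^p(v,U)$ for the $p$th smallest of the values $w(v,f)$, $f\in U$, and $w_q(X,f)$ for the $q$th smallest of the values $w(v,f)$, $v\in X$. These are infinite if there are too few values, and $w_0=0$. The *$(p,q)$-coverage $k$-center problem* is

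$$\min_{U\subseteq V,\ c(U)\le k}\ \max\Big(\max_{v\in V-U}w^p(v,U),\ \max_{f\in U}w_q(V-U,f)\Big).$$

Here a center neither needs service nor counts as a client. In the *$(p,q)$-coverage $k$-supplier problem*, $V$ is split into suppliers $S$ and demands $D$, and the objective is

$$\min_{U\subseteq S,\ c(U)\le k}\ \max\Big(\max_{v\in D}w^p(v,U),\ \max_{f\in U}w_q(D,f)\Big).$$

The *$(p,q)$-all-coverage $k$-center problem* has this second objective with $S=D=V$.

Throughout, $n=|V|$, the optimal value $OPT$ is assumed finite, and $U^*$ is an optimal solution. The value 0 forces $U=V$, which we test first. Otherwise we use the threshold method [12]: we run an algorithm for each positive value $R=w(v,f)$ and keep the best output that is within budget. It therefore suffices to analyze the run with $R=OPT$. Define the *radius* and *ball* of $f$ by

$$r(f)=R/w(f),\qquad B(f)=\{v: d(v,f)\le r(f)\}.$$

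We say that $f$ *covers $v$ within factor $\alpha$* if $d(v,f)\le\alpha r(f)$.

Section 2 summarizes the results. Section 3 treats the $(p,q)$-coverage $k$-center problem, Section 4 treats the other two problems, and Section 5 concludes. The hardness proofs are in the appendices.

## 2. Main results

Table 1 lists the factors proved here. They hold for all $p$ and $q$, and the budget is never exceeded.

**Table 1.** Approximation factors. The factors of [15] for $p=1$ are in parentheses.

| | Basic | Weights | Costs | Weights + costs |
|---|---|---|---|---|
| $(p,q)$-all-coverage $k$-center | 3 (2) | 3 (3) | 3 (3) | 9 ($2\beta+1$) |
| $(p,q)$-coverage $k$-center | 2ᵃ (2) | 7.5 (4) | 4 (4) | $3\beta+1$ᵇ ($3\beta+1$) |
| $(p,q)$-coverage $k$-supplier | 3ᵃ (3) | 3ᵃ (3) | 3ᵃ (3) | 9 ($2\beta+1$) |

ᵃ Best possible unless $\mathcal P=\mathcal{NP}$, already for $p=1$ [15].
ᵇ For large $p$, no factor below $\lfloor\beta^{1/3}\rfloor$ is possible unless $\mathcal P=\mathcal{NP}$.

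The main result is the lower bound in note b. A polynomial dependence on $\beta$ is forced when weights, costs and the exemption of centers from service are all present. Removing any one of the three gives a constant factor. The bound holds even for $q=0$, that is, for the $p$-neighbor problem with center weights and costs.

The closest lower bounds that we know concern different problems. Non-uniform $k$-center, with a separate budget for each radius, has no constant factor [6]. Colorful $k$-center with unboundedly many colors has no finite factor [3]. Theorem 2 below is in the spirit of these results, although we have just one budget and no colors. Theorem 1 uses a different mechanism and only four distinct radii. By contrast, non-uniform $k$-center has a constant factor for any fixed number of radii, by a recent result of Inamdar, Lochet and Panolan (see [4]).

The algorithms of Section 3 build on [7,10,13]. Their new content is the range $p\ge2$, $q\ge1$, where both requirements are active.

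## 3. $(p,q)$-Coverage $k$-center problems

We begin with the lower bounds.

**Theorem 1.** *For every integer $a\ge2$ there is an integer $p_0=2^{O(a)}$ with the following property. Fix $p\ge p_0$, $q\ge0$ and $\alpha<a$. Unless $\mathcal P=\mathcal{NP}$, the weighted and cost $(p,q)$-coverage $k$-center problem has no $\alpha$-approximation algorithm, even if all weights lie in $\{1,a^{-1},a^{-2},a^{-3}\}$, so that $\beta\le a^3$.*

**Proof.** See Appendix A. □

**Theorem 2.** *Fix integers $q\ge0$ and $s\ge1$, and let $p$ and the weights (in binary) be part of the input. Unless $\mathcal P=\mathcal{NP}$, the weighted and cost $(p,q)$-coverage $k$-center problem has no $2^{n^s}$-approximation algorithm, even if $d$ is an ultrametric.*

**Proof.** See Appendix B. □

Both proofs use the fact that a group of vertices needs no service if all of it is opened, but needs full service if even one member stays closed. For Theorem 1 we turn this into a relay, which can open long-range centers at no extra cost only if it is already reached by four times as many. A chain of relays carries a choice farther than an approximation can stretch any ball.

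We turn to algorithms. In this section $U^*$ has two properties:

- **(O1)** Every $v\notin U^*$ lies in at least $p$ balls $B(f)$ with $f\in U^*$.
- **(O2)** Every ball $B(f)$ with $f\in U^*$ contains at least $q$ vertices outside $U^*$.

The first of our two tools is a version of Favaron's theorem [10] with vertex-dependent demands. Its use for fault-tolerant centers comes from [7].

**Lemma 3.** *Given a graph with integer demands $0\le p_v\le n$, one can find in polynomial time a vertex set $I$ such that every $v\in I$ has fewer than $p_v$ neighbors in $I$, and every $v\notin I$ has at least $p_v$.*

**Proof.** Start with $I=\emptyset$. While some vertex violates its condition, move it into or out of $I$. Let $e(I)$ count the edges inside $I$. Each move raises $\sum_{v\in I}(p_v-\frac12)-e(I)$ by at least $\frac12$, and this quantity is polynomially bounded. □

**Lemma 4.** *Let $A$ be one side of a bipartite graph. Suppose that every $v\in A$ has positive degree, and that $\deg(v)\ge\deg(f)$ for every edge $vf$ with $v\in A$. Then some matching saturates $A$.*

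**Proof.** Give each edge $vf$ the value $1/\deg(v)$. The values sum to 1 at each vertex of $A$ and to at most 1 at every other vertex. Hall's condition follows. □

> **Algorithm 1** Basic $(p,q)$-coverage $k$-center
> 1. Let $\rho=\max_f r(f)$. Join two distinct vertices if their distance is at most $2\rho$.
> 2. Return the set $I$ given by Lemma 3 for this graph, with all demands equal to $p$.

We analyze $I$ for arbitrary weights and costs, since it is used again in Section 3.2.

**Lemma 5.**
1. *Every $v\notin I$ has at least $p$ vertices of $I$ within distance $2\rho$.*
2. *Every $v\in I$ has at least $q$ vertices of $V-I$ within distance $2\rho$.*
3. *There is an injection $\varphi:I\to U^*$ that fixes $I\cap U^*$ and maps each other $v\in I$ to a vertex of $U^*-I$ whose ball contains $v$.*

**Proof.** Part 1 is Lemma 3.

For part 2, assume $q\ge1$. By (O1) or (O2), there are $f\in U^*$ and $u\in B(f)-U^*$ with $v\in\{f,u\}$. Take $p$ members of $U^*$ whose balls contain $u$, and $q$ vertices of $B(f)-U^*$. These are $p+q$ distinct vertices within $2\rho$ of $v$. By Lemma 3, at most $p$ of them are in $I$.

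For part 3, join $v\in I-U^*$ to $f\in U^*-I$ when $v\in B(f)$. Let $t$ be the number of members of $I\cap U^*$ whose balls contain $v$. Then $t\le p-1$, and (O1) gives $\deg(v)\ge p-t\ge1$. If $vf$ is an edge, these $t$ vertices and the $\deg(f)-1$ other neighbors of $f$ are distinct members of $I-\{v\}$ within $2\rho$ of $v$. Hence $\deg(f)\le p-t\le\deg(v)$, and Lemma 4 applies. □

**Theorem 6.** *Algorithm 1 has approximation factor 2 for the $(p,q)$-coverage $k$-center problem without weights or costs.*

**Proof.** Here $\rho=OPT$. Parts 1 and 2 of Lemma 5 bound the objective by $2\rho$, and part 3 gives $|I|\le|U^*|\le k$. □

### 3.1. Any $p$ and $q$ with weights

Let the *scale* $\sigma(v)$ be the integer power of $3/2$ with $\sigma(v)\le r(v)<1.5\,\sigma(v)$. Say that $g$ *shields* $v\ne g$ if

$$\sigma(g)\ge\sigma(v)\quad\text{and}\quad d(g,v)\le7.5\,\sigma(g)-4.5\,\sigma(v).$$

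Within one scale this relation is symmetric. The subtracted term lets $v$ pass its shields on to nearby vertices of smaller scale.

> **Algorithm 2** Weighted $(p,q)$-coverage $k$-center
> 1. Set $U=\emptyset$, and perform steps 2 and 3 for each scale in decreasing order.
> 2. For each $v$ of this scale, let $p_v$ be $p$ minus the number of its shields in $U$, or 0 if this is negative.
> 3. Apply Lemma 3 to the shielding graph on this scale, and add the resulting set to $U$.
> 4. Return $U$.

**Theorem 7.** *Algorithm 2 has approximation factor 7.5 for the weighted $(p,q)$-coverage $k$-center problem without costs.*

**Proof.** In the final set $U$, every non-center has at least $p$ shields and every center has at most $p-1$. In particular, every non-center is covered by $p$ centers within factor 7.5.

We first note that

$$u\in U,\ f\notin U,\ \sigma(f)>\sigma(u)\quad\Longrightarrow\quad d(u,f)>4.5\,(\sigma(f)-\sigma(u)).\tag{1}$$

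Otherwise the $p$ shields of $f$ in $U$ would all shield $u$, by the triangle inequality. The right side of the inequality in (1) is at least $1.5\,\sigma(f)>r(f)$. Therefore

$$u\in U\cap B(f),\ f\notin U\quad\Longrightarrow\quad \sigma(f)\le\sigma(u),\ \text{ and so }\ r(f)<1.5\,\sigma(u).\tag{2}$$

*The number of centers.* We construct an injection $\varphi:U-U^*\to U^*-U$ with $v\in B(\varphi(v))$, one scale at a time in decreasing order. Let $A$ be the part of $U-U^*$ at the current scale. Join $v\in A$ to every unused $f\in U^*-U$ with $v\in B(f)$. For $v\in A$, put

$$C=\{g\in U\cap U^*:v\in B(g)\},\qquad E=\{g\in U-U^*:\sigma(g)>\sigma(v),\ v\in B(\varphi(g))\}.$$

By (O1), $\deg(v)\ge p-|C|-|E|$. Let $K$ be either $\{v\}$ or $A\cap B(f)$ for a neighbor $f$ of $v$. The sets $C,E,K$ are disjoint subsets of $U$. We claim that their union has at most $p$ members. This gives $\deg(v)\ge|K|$, so Lemma 4 extends $\varphi$ to $A$.

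We have $d(g,v)<1.5\,\sigma(g)$ for $g\in C$. By (2), we have $d(g,v)<3\sigma(g)$ for $g\in E\cup K$. If no member of $C$ has smaller scale than $v$, then every other member of the union shields $v$, and the claim follows.

Otherwise, let $x$ be a member of $C$ of smallest scale. For $g\in C-\{x\}$,

$$d(g,x)<1.5\,\sigma(g)+1.5\,\sigma(x)\le7.5\,\sigma(g)-4.5\,\sigma(x).$$

For $g\in E\cup K$ we have $\sigma(x)\le\frac23\sigma(g)$, so

$$d(g,x)<3\sigma(g)+1.5\,\sigma(x)\le7.5\,\sigma(g)-4.5\,\sigma(x).$$

Thus every other member of the union shields $x$, and the claim follows again. Hence $|U|\le|U^*|\le k$.

*Minimum coverage.* Let $u\in U$, and measure lengths in units of $\sigma(u)$. Put $f=u$ if $u\in U^*$, and $f=\varphi(u)$ otherwise. In both cases $f\in U^*$, $u\in B(f)$ and $r(f)<1.5$. By (O2), there are $q$ vertices $v\notin U^*$ with $d(u,v)<3$.

Keep those that are not in $U$, and replace each remaining $v$ by $g=\varphi(v)$. This gives $q$ distinct non-centers, because $\varphi$ is injective and takes values in $U^*$. Each replacement satisfies $d(u,g)<3+1.5\,\sigma(g)$. If $\sigma(g)>1$, then (1) gives $4.5(\sigma(g)-1)<3+1.5\,\sigma(g)$. So $\sigma(g)<2.5$ in every case, and $d(u,g)<6.75\le7.5\,r(u)$. □

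### 3.2. Any $p$ and $q$ with weights and costs

We now move the vertices of $I$ to cheap positions by a matching, an idea from [13]. A vertex is never moved onto another vertex of $I$. This restriction preserves minimum coverage, since a move that turns a client into a center also frees a nearby vertex.

> **Algorithm 3** Weighted and cost $(p,q)$-coverage $k$-center
> 1. Compute $I$ by Algorithm 1.
> 2. Allow $v\in I$ to be assigned to itself, or to any $f\notin I$ with $v\in B(f)$.
> 3. By bipartite matching, find an injective assignment $\psi$ that minimizes $c(\psi(I))$. Return $U=\psi(I)$.

**Theorem 8.** *Algorithm 3 has approximation factor $3\beta+1$ for the weighted and cost $(p,q)$-coverage $k$-center problem. With costs alone, its factor is 4.*

**Proof.** The map in Lemma 5(3) is an allowed assignment, so $c(U)\le c(U^*)\le k$. Note that $\rho\le\beta r(f)$ for every $f$.

Let $v\notin U$. Either $v\notin I$, or $v$ is within $\rho$ of $\psi(v)\notin I$. By Lemma 5(1), there are $p$ vertices $u\in I$ within $3\rho$ of $v$. Their images $f=\psi(u)$ are distinct and satisfy $d(v,f)\le3\rho+r(f)\le(3\beta+1)r(f)$.

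Now let $f=\psi(u)$ be a center. By Lemma 5(2), there are $q$ vertices outside $I$ within $2\rho$ of $u$. If one of them is a center $\psi(u')$, replace it by $u'$. The vertex $u'$ is not a center, since only $u'$ itself could have been assigned to it. We obtain $q$ distinct non-centers within $r(f)+3\rho\le(3\beta+1)r(f)$ of $f$. □

## 4. $(p,q)$-All-coverage $k$-center and $(p,q)$-coverage $k$-supplier problems

In these two problems the client set $D$ does not depend on the solution, and we treat them together. As a first step, delete every supplier whose ball contains fewer than $q$ demands. No member of $U^*$ is deleted, and every remaining supplier has its minimum coverage. It remains to cover each demand $p$ times.

**Theorem 9.** *Both problems have a 3-approximation algorithm if there are no weights or if there are no costs.*

**Proof.** Without weights, the standard argument for fault-tolerant suppliers applies (compare [5,13]). Choose a maximal set of demands such that no supplier's ball contains two of them. For each chosen demand, open the $p$ cheapest suppliers whose balls contain it. The cost is at most $c(U^*)$. Every demand shares a ball with a chosen one, so it is covered $p$ times within factor 3.

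Without costs, scan the suppliers by non-increasing radius. Open $f$ if $B(f)$ contains a demand $v$ that is covered by fewer than $p$ open centers within factor 3. At the end no such demand remains, since all suppliers whose balls contain it would have been opened, and there are at least $p$ of them.

To bound the number of centers, we maintain an injection $\varphi$ from the open centers to $U^*$. Its image contains every open member of $U^*$. Moreover $r(\varphi(g))\le r(g)$ and $B(\varphi(g))$ meets $B(g)$, so $g$ covers all of $B(\varphi(g))$ within factor 3.

Suppose that $f$ is opened because of $v$. If $f$ belongs to $U^*$ and is not yet in the image, put $\varphi(f)=f$. Otherwise, observe that fewer than $p$ members of the image have $v$ in their balls. Hence some $f^*\in U^*$ outside the image has $v\in B(f^*)$. It is not open, so it has not been scanned yet, as $v$ would have caused it to open. Thus $r(f^*)\le r(f)$, and we put $\varphi(f)=f^*$. □

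### 4.1. Any $p$ and $q$ with weights and costs

We adapt the LP-guided tree construction of Chakrabarty, Goyal and Krishnaswamy [6]. Rescale so that the smallest radius is 1. For $t=0,1,\dots,\lfloor\log_2\beta\rfloor$, let $F_t(v)$ be the set of suppliers $f$ with $v\in B(f)$ and $2^t\le r(f)<2^{t+1}$.

> **Algorithm 4** Weighted and cost $(p,q)$-coverage $k$-supplier
> 1. Find $x\in[0,1]^S$ of minimum cost with $\sum_t x(F_t(v))\ge p$ for all $v\in D$. Put $m_t(v)=\sum_{j\ge t}x(F_j(v))$ and $D_0=D$.
> 2. For $t=0,1,\dots$, start with $D_{t+1}=\emptyset$ and scan $D_t$ by non-increasing $m_t$. If $F_t(v)$ meets $F_t(u)$ for some $u\in D_{t+1}$, put $\pi_t(v)=u$. Otherwise add $v$ to $D_{t+1}$ and put $\pi_t(v)=v$.
> 3. For $v\in D$, put $v_0=v$, $v_{t+1}=\pi_t(v_t)$ and $P(v)=\bigcup_tF_t(v_{t+1})$.
> 4. Return a cheapest $U\subseteq S$ with $|U\cap P(v)|\ge p$ for all $v\in D$.

**Theorem 10.** *Algorithm 4 has approximation factor 9 for both problems with weights and costs.*

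**Proof.** The set $U^*$ shows that $x$ costs at most $k$. The scanning order gives

$$m_t(v_t)\le m_t(v_{t+1})=x(F_t(v_{t+1}))+m_{t+1}(v_{t+1}).$$

Summing over $t$ yields $x(P(v))\ge m_0(v)\ge p$. So $x$ is feasible for the linear relaxation of step 4.

The sets $F_t(u)$ with $u\in D_{t+1}$ are pairwise disjoint. In the constraint matrix of step 4, the column of a supplier in such a set $F_t(u)$ is the indicator of $\{v:v_{t+1}=u\}$. All other columns are zero. These sets of demands form a laminar family, so the matrix is totally unimodular. Step 4 therefore takes polynomial time and gives $c(U)\le k$.

Finally, $d(v_j,v_{j+1})<2^{j+2}$ for every $j$. Each $f\in F_t(v_{t+1})$ thus satisfies $d(v,f)<2^{t+3}+r(f)\le9\,r(f)$. □

## 5. Conclusion

Fault tolerance and minimum coverage can be imposed together within a constant factor in eleven of the twelve cases. In the remaining case, for large $p$ and unless $\mathcal P=\mathcal{NP}$, the best factor lies between $\lfloor\beta^{1/3}\rfloor$ and $3\beta+1$. We have not determined the exponent, and we do not claim that the constants 4, 7.5 and 9 are optimal. Our lower bounds need $p$ to grow with the factor being excluded. It is open whether the remaining case has a factor that depends on $p$ alone. By Theorem 1, any such factor must be $\Omega(\log p)$ unless $\mathcal P=\mathcal{NP}$.

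## Appendix A. Proof of Theorem 1

**Conventions for both appendices.** We specify a vertex by its cost and its radius $r=1/w$. Vertices are grouped into *sites*. Distinct vertices of one site are at distance 1. The distance between vertices of different sites depends only on the sites and is at least $a$.

A *post of size $z$* consists of $z$ vertices of cost 0 and $q+1$ *dummies* of cost $k+1$, all of radius 1. Dummies can never be centers.

A vertex $f$ *reaches* $v$ if $d(v,f)<a\,r(f)$. In a solution of value less than $a$, every non-center is reached by at least $p$ centers. A vertex of radius 1 reaches only its own site.

**The source problem.** Vertex cover is APX-hard on cubic graphs [2]. A cubic graph with $N$ vertices has cover number $\tau\ge N/2$. Hence there is a constant $0<\gamma\le1$ such that no polynomial algorithm always finds a cover of size at most $\tau+\gamma N$, unless $\mathcal P=\mathcal{NP}$.

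**Construction.** Take a cubic graph $\Gamma$ with $N$ vertices and an integer $\kappa\le N$. Put $L=2a$, and let $\Delta$ be obtained from $\Gamma$ by replacing every edge with a path of length $2L$. The *depth* of a node of $\Delta$ is its distance to the nearest vertex of $\Gamma$. The nodes of depth $L$ are the *midpoints* of the paths. Every other node belongs to the *territory* of its nearest vertex of $\Gamma$. Define

$$h_j=4^{L-1-j}\quad(0\le j<L),\qquad t_0=0,\qquad t_j=h_{j-1}=4h_j\quad(1\le j<L),$$

$$b=3ah_0,\qquad m=2b+1,\qquad p_0=\lceil3L(m+b)(m+1)/\gamma\rceil.$$

Then $p_0=2^{O(a)}$. For $p\ge p_0$, put $\delta=(m+b)(m+1)/p$, so that $3L\delta\le\gamma$.

At each midpoint we place one site, containing a post of size $p-1$. At each node of depth $j<L$ we place a *cell* of four sites:

| Site | Contents |
|---|---|
| $X$ | $h_j$ vertices of radius $a^3$ and cost 1 |
| $Y$ | $m$ vertices of radius $a^2$ and cost 1 |
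| $Z$ | a post of size $m-t_j$, and $p-m$ *helpers* of radius $a$ and cost 0 |
| $T$ | a post of size $p$, and $p$ *backups* of radius $a$ and equal cost |

The backups of a cell cost $m-h_j$ in total if $j\ge1$, and $m-h_0+1$ in total if $j=0$.

Within a cell, $d(X,Z)=d(Y,T)=a$, and all other pairs of sites are at distance $a^2$. Sites at different nodes are at $a^3$ times the distance of those nodes in $\Delta$. This defines a metric. If $C\le3LN$ is the number of cells, the budget is $k=mC+\kappa$.

The reach of each type of vertex is as follows.

- A helper reaches only $X$ and $Z$ in its own cell.
- A backup reaches only $Y$ and $T$ in its own cell.
- A $Y$-vertex reaches only its own cell.
- An $X$-vertex reaches only the nodes at distance less than $a$ in $\Delta$.

Each node has at most $3a$ nodes at distance less than $a$. So any vertex is reached by at most $b$ of the $X$-vertices.

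**A cover of size at most $\kappa$ gives $OPT\le1$.** Open all vertices of cost 0. In each cell in the territory of a cover vertex, open $X$ and the backups. In every other cell, open $Y$. A cell costs $m$, except that a cell of depth 0 at a cover vertex costs $m+1$. The total is at most $k$.

Every center has $q+1$ dummies within its radius, in its own site or in the site $Z$ of its cell. Every non-center is covered $p$ times within factor 1, as follows.

- In a site $T$, the post supplies $p$ centers.
- If $Y$ is open, then $Y$ and the helpers supply $p$ centers to both $X$ and $Z$.
- If $X$ and the backups are open, the backups supply $p$ centers to $Y$. The dummies of $Z$ receive $p-t_j$ centers from their own site. If $j\ge1$, they receive $h_{j-1}=t_j$ more from the site $X$ of the adjacent cell of depth $j-1$.
- A midpoint receives $p-1$ centers from its post. It receives one more from an adjacent cell, because an endpoint of its edge is in the cover.

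**A solution of value less than $a$ gives a cover of size at most $\kappa+\gamma N$.** Fix such a solution. Call a cell *active* if its site $X$ contains a center, and *heavy* if its centers cost at least $m+1-\delta$.

**Claim.** *Every cell costs at least $m-\delta$. An active cell that is not heavy has depth $j\ge1$, and its site $Z$ is reached by at least $4h_j$ open $X$-vertices.*

*Proof.* Let $x$ and $y$ be the numbers of centers in $X$ and $Y$. If $y=m$, the cell costs at least $m+x$, so it is heavy whenever it is active.

Suppose that $y<m$. A closed vertex of $Y$ is reached by at most $m+b$ centers other than the backups of the cell. So at most $m+b$ of these backups are closed. Each costs at most $(m+1)/p$. Hence the open backups cost at least $m-h_j-\delta$, and at least $m-h_0+1-\delta$ if $j=0$.

If $x<h_j$, then a closed vertex of $X$ is reached by at most $(p-m)+y+b$ centers. This forces $y\ge m-b>h_j$. Thus $x+y\ge h_j$ in all cases, with equality only if $x=h_j$ and $y=0$.

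The cell therefore costs at least $m-\delta$, and it is heavy unless $j\ge1$ and $y=0$. In that case, a dummy of $Z$ is reached by at most $p-t_j$ centers that are not $X$-vertices. It needs $t_j=4h_j$ more. □

By the Claim and the budget, at most $\kappa+C\delta\le\kappa+\gamma N$ cells are heavy. Let $K$ be the set of vertices of $\Gamma$ whose territory contains a heavy cell. We show that $K$ is a vertex cover. Suppose that $uv$ is an edge with $u,v\notin K$.

First, the territory of $u$ has no active cell of depth at most $a$. Otherwise, take an active cell of smallest depth $j\le a$ in that territory. All nodes at distance less than $a$ from it lie in the same territory, which has at most three cells of each depth. Its site $Z$ is therefore reached by at most

$$3(h_j+h_{j+1}+\dots+h_{L-1})<4h_j$$

open $X$-vertices, contrary to the Claim. The same holds for $v$.

Second, the path replacing $uv$ has no active cell at all. Otherwise, take an active cell of smallest depth $j$ on the path. We have just shown that $j>a$, so all nodes at distance less than $a$ from it lie on the path. The path has two cells of each depth, and the same sum contradicts the Claim.

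A dummy at the midpoint of this path is consequently reached by at most $p-1$ centers, which is impossible. So $K$ is a vertex cover.

**Conclusion.** For fixed $a$, $p$ and $q$, the construction takes polynomial time. Run an $\alpha$-approximation algorithm with $\alpha<a$ for each $\kappa\le N$, and keep the smallest vertex cover among the resulting sets $K$. The run with $\kappa=\tau$ gives a cover of size at most $\tau+\gamma N$. Hence $\mathcal P=\mathcal{NP}$. □

## Appendix B. Proof of Theorem 2

We reduce from *Exact Cover by 3-Sets*, which is $\mathcal{NP}$-complete [11]. The input is a family of $M\ge1$ triples from $\{1,\dots,N\}$, and the question is whether some of them partition $\{1,\dots,N\}$. For a triple $J$, let $\Sigma_J=\sum_{e\in J}e\le3N$. Put

$$W_0=1+\dots+N,\qquad p=9M^2N+1,\qquad k=W_0+\sum_J\Sigma_J.$$

**Construction.** Let $a\ge2$ be an integer. There are three kinds of sites.

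- For each triple $J$, the site $Y_J$ has a vertex $y_{J,e}$ of radius $a^{e+2}$ and cost $2e$ for each $e\in J$.
- For each triple $J$, the site $T_J$ has a post of size $p$, and $p$ backups of radius $a$ and cost $\Sigma_J/p$ each.
- For each element $e$, the site $O_e$ has a post of size $p-(N-e+1)$.

Let $d(Y_J,T_J)=a$, and let sites of different triples be at distance $a^2$. Place $O_e$ at distance $a^{e+2}$ from the sites of all triples and from every $O_{e'}$ with $e'<e$. This is an ultrametric. The number $n$ of vertices does not depend on $a$. We may therefore take $a=2^{n^s}+1$ and still build the instance in polynomial time.

**An exact cover gives $OPT\le1$.** Open all vertices of cost 0, the sites $Y_J$ of the chosen triples, and the backups of the other triples. The cost is exactly $k$.

Each $T_J$ is served by its post, and each closed $Y_J$ is served by its backups. The site $O_e$ is served by its post together with the $N-e+1$ open vertices $y_{J,e'}$ with $e'\ge e$. Every center has $q+1$ dummies within its radius, in its own site or in the corresponding $T_J$.

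**A solution of value less than $a$ gives an exact cover.** Let $n_e$ be the number of open vertices $y_{J,e}$. Apart from its own post, $O_e$ is reached only by vertices $y_{J,e'}$ with $e'\ge e$. Hence

$$n_e+n_{e+1}+\dots+n_N\ge N-e+1\qquad(1\le e\le N).$$

Summing these inequalities gives $W:=\sum_e e\,n_e\ge W_0$, with equality only if every $n_e$ equals 1.

Let $W_J$ be the sum of $e$ over the open vertices $y_{J,e}$ of $Y_J$. If all of $Y_J$ is open, it costs $2\Sigma_J=\Sigma_J+W_J$. Otherwise, a closed vertex of $Y_J$ is reached by at most $3M$ centers other than the backups of $T_J$. So at most $3M$ of these backups are closed, and $Y_J$ and $T_J$ together cost at least $\Sigma_J+2W_J-9MN/p$.

Let $W'$ be the sum of $W_J$ over the triples for which $Y_J$ is not entirely open. The budget gives

$$W+W'\le W_0+9M^2N/p<W_0+1.$$

Since $W$ and $W'$ are integers, $W=W_0$ and $W'=0$. So each $Y_J$ is either entirely open or entirely closed, and every $n_e$ equals 1. The open triples form an exact cover.

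A $2^{n^s}$-approximation algorithm would thus decide whether an exact cover exists. □
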